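\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\EI}{EI}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\vga}{\boldsymbol{\gamma}}
\newcommand{\mA}{{\mathsf A}}
\newcommand{\mD}{{\mathsf D}}
\newcommand{\mI}{{\mathsf I}}
\newcommand{\mK}{{\mathsf K}}
\newcommand{\mP}{{\mathsf P}}
\newcommand{\mS}{{\mathsf S}}
\newcommand{\mU}{{\mathsf U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
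\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Convergence Proof for the Sequential Construction of Elastic I-optimal Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic I-optimal designs minimize an average prediction variance in a generalized linear model. Li and Deng construct them by adding one point at a time and recomputing the weights with the multiplicative algorithm, and their main theorem says that this procedure converges. Existing arguments depend on Yu's global convergence theorem for the weights, whose delicate part is to exclude non-optimal fixed points on the boundary of the simplex. In this work, we give a self-contained proof of about one page that covers both the choice of points and the computation of weights. It uses the Cauchy--Schwarz inequality and a single monomial in the weights, and it involves no analysis of fixed points. The proof also shows that the weight vectors themselves converge, and that one weight update per round is enough. It carries over to $\Phi_p$-optimality.
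\end{abstract}

\noindent{\it Keywords:} Convergence; Lyapunov function; Multiplicative algorithm; Sequential algorithm

\section{Introduction}\label{sec:intro}

A generalized linear model (GLM) describes the mean of a response $Y(\vx)$ as $\mu(\vx)=h^{-1}(\vbeta^T\vg(\vx))$, with a link function $h$, basis functions $\vg=[g_1,\dots,g_l]^T$ and coefficients $\vbeta$. For locally optimal design, $\vbeta$ is held at a preliminary value. An approximate design $\xi$ puts weights $\lambda_i\ge0$, with sum one, on points $\vx_1,\dots,\vx_n$. Its information matrix is
\[
\mI(\xi)=\sum_{i=1}^n\lambda_i\vv(\vx_i)\vv(\vx_i)^T,
\qquad
\vv(\vx)=\frac{\vg(\vx)}{|h'(\mu(\vx))|\sqrt{\var Y(\vx)}}.
\]
Li and Deng \cite{LD} studied the prediction criterion called Elastic I-optimality (EI-optimality). Each round of their algorithm takes one point from a candidate pool by the Fedorov--Wynn rule, and then runs the multiplicative algorithm of Silvey, Titterington and Torsney \cite{STT} on the points collected so far. Their main result \cite[Theorem 5]{LD} is that the criterion values converge to the optimum.

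A proof has to establish two things. The first is that adding points leads to the optimum if the weights are optimal in each round. Li and Deng, following Yang, Biedermann and Tang \cite{YBT}, use a Taylor expansion with a uniform bound on a second derivative. A counting argument of a few lines is known from simplicial decomposition \cite{vH}, a method applied to design by Uci\'nski and Patan \cite{UP}. Ahipasaoglu, Cipolla and Gondzio \cite{ACG} give a recent version for D-optimality. We use this counting argument and claim no novelty for it.

The second is that the multiplicative algorithm does deliver optimal weights, and nearly all of the difficulty lies here. A zero weight stays zero under the update, so the best design on any face of the simplex is a fixed point, and monotonicity alone does not keep the iterates away from it. Li and Deng invoke two theorems of Yu \cite{Yu}, one on monotonicity and one on global convergence. The latter assumes strict convexity in the information matrix. Its proof shows that limit points are fixed points, and then excludes the non-optimal ones by a further argument, for which \cite{Yu} refers to an extended report. Zhao \cite{Zhao} simplified the monotonicity proof, but refers to Yu for convergence. Chu and Li \cite{CL} obtain convergence rates for a class of problems that includes D-optimality but not, in general, EI-optimality (see Section~\ref{sec:discussion}). Thus the shortest complete proof that we can assemble from the literature consists of the counting argument, Zhao's monotonicity proof and Yu's convergence theorem.

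The contribution of this work is to replace the last and hardest of these by one inequality. We take any limit point of the weights, and form a monomial whose only maximizer is that point. The inequality says that the decreases of this monomial along the iteration are summable. Hence the weights converge, and the optimality of the limit can be read off the update formula. The resulting proof (1) cites no result from design theory or optimization; (2) needs no strict convexity, equivalence theorem or study of fixed points; (3) gives convergence of the weight vectors even if the optimal weights are not unique, whereas Yu's theorem concerns limit points and criterion values.

Several ingredients have a history. Monomials, or equivalently relative entropies, are classical Lyapunov functions for replicator dynamics \cite{HS}. Centering the entropy at a limit point to prove convergence is an idea of Losert and Akin \cite{LA}, and Eggermont \cite{Egg} used entropy estimates for multiplicative methods in convex programming. What keeps the present argument short is that all exponents are scaled to be at least one. The monomial is then no larger than any weight occurring in it, so the estimate holds at every iterate and no localization is needed.

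Section~\ref{sec:EI} gives two bounds for the criterion. Section~\ref{sec:weights} treats the weights on fixed points, and Section~\ref{sec:seq} contains the main theorem and its $\Phi_p$ version. Section~\ref{sec:examples} explains the hypotheses through examples, and Section~\ref{sec:discussion} closes with a discussion. The proofs are collected in the Appendix, where the first three make up the whole proof of the main theorem.

\section{The EI-Optimality Criterion and Two Bounds}\label{sec:EI}

For a probability distribution $F$ on the experimental region, the criterion is
\[
\EI(\xi)=\tr\left(\mA\mI(\xi)^{-1}\right),\qquad
\mA=\int\vg(\vx)\vg(\vx)^T\left[(h^{-1})'(\vbeta^T\vg(\vx))\right]^2{\rm d}F(\vx),
\]
with $\EI(\xi)=\infty$ if $\mI(\xi)$ is singular. We take $\mA$ to be positive definite, as Li and Deng do when running the multiplicative algorithm. Singular $\mA$ is covered in Section~\ref{sec:phip}. Write $\mA=\mK\mK^T$, and for nonsingular $\mI(\xi)$ define
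\[
\rho(\vx,\xi)=\frac{\|\mK^T\mI(\xi)^{-1}\vv(\vx)\|^2}{\EI(\xi)}.
\]
The directional derivative used in \cite{LD} is $\phi(\vx,\xi)=\EI(\xi)\{1-\rho(\vx,\xi)\}$, so minimizing $\phi$ over $\vx$ means maximizing $\rho$. When the points $\vx_1,\dots,\vx_n$ are fixed, we identify a design with its weight vector and write $\mI(\vl)$, $\EI(\vl)$ and $\rho_i(\vl)=\rho(\vx_i,\vl)$.

\begin{lem}\label{lem:CS}
Let $\vl$ and $\vga$ be weight vectors with nonsingular information matrices, and let $\rho_i=\rho_i(\vl)$. Then $\sum_i\lambda_i\rho_i=1$ and
\begin{equation}\label{eq:lower}
\EI(\vl)\le\EI(\vga)\sum_i\gamma_i\rho_i.
\end{equation}
If all $\gamma_i>0$, then also
\begin{equation}\label{eq:upper}
\EI(\vga)\le\EI(\vl)\sum_i\frac{\lambda_i^2}{\gamma_i}\rho_i.
\end{equation}
\end{lem}

Both bounds are known. The first is the usual efficiency bound, and the second underlies the monotonicity proofs in \cite{Yu,Zhao}. We derive the two from one identity. By \eqref{eq:lower}, for any set of points $\cX$,
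\begin{equation}\label{eq:cert}
\rho(\cdot,\xi)\le1\text{ on }\cX
\quad\Longrightarrow\quad
\EI(\xi)\le\EI(\xi')\text{ for every design $\xi'$ on }\cX.
\end{equation}

\section{Convergence of the Weights Given Design Points}\label{sec:weights}

Fix $\delta\in(0,1)$ and points $\vx_1,\dots,\vx_n$ whose vectors $\vv(\vx_i)$ span $\mathbb{R}^l$.

\medskip
\noindent\textbf{Algorithm 1.} Start from a weight vector $\vl^0$ with positive entries. For $k=0,1,\dots$, set
\begin{equation}\label{eq:update}
\lambda_i^{k+1}=\frac{\lambda_i^k\,\rho_i(\vl^k)^\delta}{Z_k},
\qquad Z_k=\sum_{j=1}^n\lambda_j^k\,\rho_j(\vl^k)^\delta.
\end{equation}

A point with $\vv(\vx)=\boldsymbol 0$ has $\rho=0$. It loses all its weight at the first update and never maximizes $\rho$, so we discard such points throughout. Every $\rho_i$ is then positive, and so is every $\lambda_i^k$.

\begin{pro}[\textbf{Convergence of Algorithm 1}]\label{pro:weights}
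The values $\EI(\vl^k)$ are nonincreasing, and $\vl^k$ converges to a weight vector $\bar\vl$ with $\mI(\bar\vl)$ nonsingular and $\rho_i(\bar\vl)\le1$ for all $i$. In particular, $\bar\vl$ is EI-optimal on $\vx_1,\dots,\vx_n$.
\end{pro}

\section{Convergence of the Sequential Algorithm}\label{sec:seq}

\subsection{The Main Theorem for EI-Optimality}

Let $\cC$ be a candidate pool of $N$ points. Let $\cX^0\subseteq\cC$ be an initial set whose vectors $\vv(\vx)$ span $\mathbb{R}^l$, as they must for the algorithm to start. In \cite{LD} it has $l+1$ points.

\medskip
\noindent\textbf{Algorithm 2.} For $r=0,1,\dots$:
\begin{enumerate}
\item Let $\xi^r$ be the design on $\cX^r$ whose weights are the limit of Algorithm 1.
\item Choose $\vx^*_{r+1}$ maximizing $\rho(\cdot,\xi^r)$ over $\cC$, and set $\cX^{r+1}=\cX^r\cup\{\vx^*_{r+1}\}$.
\end{enumerate}
As in the convergence analysis of \cite{LD}, numerical tolerances and iteration caps are switched off.

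\begin{thm}[\textbf{Convergence of Algorithm 2}]\label{thm:main}
An EI-optimal design $\xi^*$ on $\cC$ exists, and
\[
\lim_{r\to\infty}\EI(\xi^r)=\EI(\xi^*).
\]
In fact, $\xi^r$ is EI-optimal on $\cC$ for every $r\ge N-|\cX^0|$.
\end{thm}

In practice only finitely many updates are made in a round. This does no harm, provided that the weights are kept when the set of points does not change.

\begin{cor}\label{cor:finite}
Replace Step 1 by any finite positive number of updates \eqref{eq:update}. Start them from $\xi^{r-1}$ if $r\ge1$ and $\cX^r=\cX^{r-1}$, and from arbitrary positive weights on $\cX^r$ otherwise. Then $\xi^r$ converges to an EI-optimal design on $\cC$.
\end{cor}

\begin{rmk}\label{rmk:infinite}
The pool in \cite{LD} is finite. If $\cC$ is infinite, $\vv$ is bounded on $\cC$ and the maxima in Step 2 are attained, then Algorithm 2 still gives $\EI(\xi^r)\to\inf_\xi\EI(\xi)$. Counting is replaced by compactness, as in Kelley's cutting-plane method \cite{Kel}; see \cite{SSB} for related results on design.
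\end{rmk}

\subsection{Extension to $\Phi_p$-Optimality}\label{sec:phip}

The appendix of \cite{LD} states the convergence for a wider class of criteria, taking optimal weights in each round as given. Let $\mK$ now be any $l\times q$ matrix of rank $q$, such as the transposed Jacobian of $q$ functions of $\vbeta$. For $0<p<\infty$, put $\mS=\mK^T\mI(\xi)^{-1}\mK$, $\vu(\vx)=\mK^T\mI(\xi)^{-1}\vv(\vx)$ and
\[
\Phi_p(\xi)=\left(q^{-1}\tr\mS^p\right)^{1/p},
\qquad
\rho(\vx,\xi)=\frac{\vu(\vx)^T\mS^{p-1}\vu(\vx)}{\tr\mS^p}.
\]
Again $\Phi_p(\xi)=\infty$ if $\mI(\xi)$ is singular. Both algorithms are now run with this $\rho$. For $p=1$ and $\mA=\mK\mK^T$ we have $\EI=q\Phi_1$, so EI-optimality with singular $\mA$ is included.

\begin{lem}\label{lem:phip}
Let $s=\max(1,p)$. Lemma~\ref{lem:CS} holds for $\Phi_p$, with \eqref{eq:upper} replaced by
\[
\Phi_p(\vga)\le\Phi_p(\vl)\Big[\sum_i\lambda_i\rho_i\,(\lambda_i/\gamma_i)^s\Big]^{1/s}.
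\]
\end{lem}

\begin{thm}\label{thm:phip}
Let $0<p<\infty$.
\begin{enumerate}
\item[(i)] Let $q\le l$. Suppose that Step 1 returns, by any method, a $\Phi_p$-optimal design on $\cX^r$ with nonsingular information matrix. Then $\xi^r$ is $\Phi_p$-optimal on $\cC$ for every $r\ge N-|\cX^0|$.
\item[(ii)] If $q=l$, $0<\delta<1$ and $\delta\le1/p$, then Proposition~\ref{pro:weights}, Theorem~\ref{thm:main} and Corollary~\ref{cor:finite} hold for $\Phi_p$.
\end{enumerate}
\end{thm}

The premise of (i) is the one used in the proof of \cite[Theorem 5]{LD}; nonsingularity is needed there, as here, to define the next point. Part (ii) gives conditions under which Algorithm 1 fulfils it. Its range includes $\delta\le1/(1+p)$, for which monotonicity was conjectured in \cite{STT}; see \cite[Section 5]{Yu}.

\section{Examples}\label{sec:examples}

Three examples show why Algorithm 1 is subject to the conditions above. Let $\ve_1,\ve_2$ be the standard basis of $\mathbb{R}^2$.

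\emph{Example 1.} Take $\vv(\vx_i)=\ve_i$ for $i=1,2$, and the singular matrix $\mA=\ve_1\ve_1^T$. From any start, the first update gives the weights $(1,0)$, and the second update is undefined. Compare \cite[Example 2]{Zhao}.

\emph{Example 2.} For the same points, consider $\Phi_p$ with $\mK$ the identity. The update is $\lambda_i^{k+1}\propto(\lambda_i^k)^{1-\delta(p+1)}$. For $p=3$ and $\delta=1/2$ it exchanges the two weights forever. Hence some restriction on $\delta$ is needed for large $p$, although none is stated in \cite[Proposition 1]{LD}. Similar cycles for $\delta=1$ appear in \cite{Yu,Zhao}.

\emph{Example 3.} Let $l=1$ and $\cC=\cX^0=\{\vx_1,\vx_2\}$, with $\vv(\vx_1)=1$ and $\vv(\vx_2)=2$. The optimal weights are $(0,1)$, and an update multiplies $\lambda_1/\lambda_2$ by $4^{-\delta}$. If each round makes a fixed number of updates from a fresh random start, the values $\EI(\xi^r)$ are independent, identically distributed and above the optimum, so they do not converge to it. This is why Theorem~\ref{thm:main} takes the inner limit and Corollary~\ref{cor:finite} keeps the weights.

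\section{Discussion}\label{sec:discussion}

The proof uses very little about the criterion: the two bounds of Lemma~\ref{lem:CS}, and compact sublevel sets on which the criterion and $\rho$ are continuous and positive. The bound \eqref{eq:upper} makes $\sum_k(1-Z_k)$ finite. The bound \eqref{eq:lower} lets this sum control the monomial, and it also certifies optimality at the end.

The argument gives no rate for the weights. The rates in \cite{CL} require the logarithm of the criterion to be convex or concave in the logarithms of the weights. Neither property holds for $\EI(\vl)=(\lambda_1+\lambda_2)^{-1}+\lambda_3^{-1}$, which arises from the vectors $\ve_1,\ve_1,\ve_2$. It would be of interest to find a comparably short proof of a rate for EI-optimality.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:CS}}
\begin{proof}
Put $\vu_i=\mK^T\mI(\vl)^{-1}\vv(\vx_i)$ and $\tilde\vu_i=\mK^T\mI(\vga)^{-1}\vv(\vx_i)$. By the definition of the information matrix,
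\begin{equation}\label{eq:id}
\sum_i\gamma_i\vu_i\tilde\vu_i^T=\mK^T\mI(\vl)^{-1}\mK,
\qquad\text{and symmetrically}\qquad
\sum_i\lambda_i\vu_i\tilde\vu_i^T=\mK^T\mI(\vga)^{-1}\mK.
\end{equation}
Take traces. The case of two equal weight vectors gives $\sum_i\lambda_i\rho_i=1$ and $\sum_i\gamma_i\|\tilde\vu_i\|^2=\EI(\vga)$. In general, the Cauchy--Schwarz inequality then gives
\[
\EI(\vl)^2\le\EI(\vga)\sum_i\gamma_i\|\vu_i\|^2,
\qquad
\EI(\vga)^2\le\EI(\vga)\sum_i\frac{\lambda_i^2}{\gamma_i}\|\vu_i\|^2,
\]
the second when all $\gamma_i>0$. Substitute $\|\vu_i\|^2=\EI(\vl)\rho_i$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{pro:weights}}
\begin{proof}
Write $\rho_i^k=\rho_i(\vl^k)$. Since $\sum_i\lambda_i^k\rho_i^k=1$, Jensen's inequality gives $Z_k\le1$ and, with \eqref{eq:upper},
\begin{equation}\label{eq:descent}
\frac{\EI(\vl^{k+1})}{\EI(\vl^k)}\le Z_k\sum_i\lambda_i^k(\rho_i^k)^{1-\delta}\le Z_k\le1.
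\end{equation}
So the iterates stay in $\{\vl:\EI(\vl)\le\EI(\vl^0)\}$. As $\mA$ is positive definite, $\mI(\vl)^{-1}$ is bounded on this set, which is therefore compact. On it the positive continuous functions $\rho_i$ have a common lower bound $c\in(0,1)$.

Let $\bar\vl$ be any limit point of the iterates. Then $\EI(\vl^k)\ge\EI(\bar\vl)>0$ for all $k$. Hence \eqref{eq:descent} and \eqref{eq:lower} give, respectively,
\begin{equation}\label{eq:two}
\sum_k(1-Z_k)\le-\sum_k\log Z_k<\infty,
\qquad
\sum_i\bar\lambda_i(\rho_i^k-1)\ge0.
\end{equation}

Put $\theta(t)=1-\delta+\delta t-t^\delta\ge0$, so that $\sum_i\lambda_i^k\theta(\rho_i^k)=1-Z_k$. With $b=c^{-\delta}/\{\delta(1-\delta)\}$,
\begin{equation}\label{eq:log}
\log t\ge t-1-b\,\theta(t)\qquad(t\ge c),
\end{equation}
because the difference of the two sides has value and slope zero at $t=1$, and has second derivative $t^{-2}\{(t/c)^\delta-1\}\ge0$.

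Choose $m$ so large that $m\bar\lambda_i\ge1$ whenever $\bar\lambda_i>0$, and define
\[
L(\vl)=\prod_{i:\,\bar\lambda_i>0}\lambda_i^{\,m\bar\lambda_i},\qquad L_k=L(\vl^k)\in(0,1].
\]
The choice of $m$ ensures that $\bar\lambda_iL_k\le\lambda_i^k$ for every $i$. Using in turn \eqref{eq:update} with $Z_k\le1$, then \eqref{eq:log} with \eqref{eq:two}, and then this bound, we obtain the key inequality
\begin{align*}
L_{k+1}-L_k\ \ge\ L_k\log\frac{L_{k+1}}{L_k}
&\ \ge\ m\delta L_k\sum_i\bar\lambda_i\log\rho_i^k\\
&\ \ge\ -m\delta b\sum_i\bar\lambda_iL_k\,\theta(\rho_i^k)
\ \ge\ -m\delta b\,(1-Z_k).
\end{align*}
The bounded sequence $L_k$ thus has summable decreases, so it converges. Consequently every limit point $\vl$ of the iterates has $L(\vl)=L(\bar\vl)$. But the weighted arithmetic--geometric mean inequality gives
\[
\left(\frac{L(\vl)}{L(\bar\vl)}\right)^{1/m}
=\prod_{i:\,\bar\lambda_i>0}\left(\frac{\lambda_i}{\bar\lambda_i}\right)^{\bar\lambda_i}
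\le\sum_{i:\,\bar\lambda_i>0}\lambda_i\le1,
\]
with equality throughout only if $\vl=\bar\vl$. Hence $\vl^k\to\bar\vl$.

Finally, if $\rho_i(\bar\vl)>1$ for some $i$, then $\lambda_i^{k+1}\ge\lambda_i^k(\rho_i^k)^\delta$ would force $\lambda_i^k\to\infty$. So $\rho_i(\bar\vl)\le1$ for all $i$, and $\bar\vl$ is optimal by \eqref{eq:cert}.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}
\begin{proof}
By Proposition~\ref{pro:weights}, $\rho(\cdot,\xi^r)\le1$ on $\cX^r$ for every $r$. At most $N-|\cX^0|$ new points can be added, so $\vx^*_{r_0+1}\in\cX^{r_0}$ for some $r_0\le N-|\cX^0|$. This point maximizes $\rho(\cdot,\xi^{r_0})$ over $\cC$. Thus $\rho(\cdot,\xi^{r_0})\le1$ on $\cC$, and $\xi^{r_0}$ is optimal on $\cC$ by \eqref{eq:cert}. For $r\ge r_0$ we have $\cX^r\supseteq\cX^{r_0}$, so \eqref{eq:cert} gives $\EI(\xi^r)\le\EI(\xi^{r_0})$.
\end{proof}

The main theorem is now proved. The remaining proofs concern the extensions.

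\bigskip
\noindent{\bf Proof of Corollary \ref{cor:finite}}
\begin{proof}
The sets $\cX^r$ eventually equal a fixed set $\cX$. From then on, the $\xi^r$ form a subsequence of a single run of Algorithm 1 on $\cX$. By Proposition~\ref{pro:weights} they converge to a design $\bar\xi$ with $\mI(\bar\xi)$ nonsingular and $\rho(\cdot,\bar\xi)\le1$ on $\cX$. Since no new point is added, $\max_{\cC}\rho(\cdot,\xi^r)=\max_{\cX}\rho(\cdot,\xi^r)$ for all large $r$. Let $r\to\infty$ and apply \eqref{eq:cert}.
\end{proof}

\noindent{\bf Proof of Remark \ref{rmk:infinite}}
\begin{proof}
By Proposition~\ref{pro:weights}, $\EI(\xi^r)\le\EI(\xi^0)$, so $\mI(\xi^r)^{-1}$ is bounded. As $\vv$ is bounded, $\EI(\xi^r)$ stays away from zero. Thus the $\rho(\vx,\xi^r)$ are quadratic forms in $\vv(\vx)$ with uniformly bounded coefficients, and they are at most one on $\cX^r$. The distance from $\vv(\vx^*_{r+1})$ to $\vv(\cX^r)$ tends to zero, since a bounded subset of $\mathbb{R}^l$ has no infinite $\varepsilon$-separated subset. Hence $\limsup_r\rho(\vx^*_{r+1},\xi^r)\le1$. By \eqref{eq:lower}, $\EI(\xi^r)\le\rho(\vx^*_{r+1},\xi^r)\inf_\xi\EI(\xi)$.
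\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:phip}}
\begin{proof}
Define $\vu_i,\tilde\vu_i$ as for Lemma~\ref{lem:CS}, and let $\mS,\tilde\mS$ be the two right-hand sides in \eqref{eq:id}. That identity gives $\sum_i\lambda_i\vu_i\vu_i^T=\mS$ and $\sum_i\gamma_i\tilde\vu_i\tilde\vu_i^T=\tilde\mS$. In particular $\sum_i\lambda_i\rho_i=1$. Expand $\sum_i\gamma_i\vz_i\vz_i^T\succeq0$ using \eqref{eq:id}, first for $\vz_i=\vu_i-\mS\tilde\mS^{-1}\tilde\vu_i$ and then, if all $\gamma_i>0$, for $\vz_i=(\lambda_i/\gamma_i)\vu_i-\tilde\vu_i$. This yields
\begin{equation}\label{eq:matrix}
\mS\tilde\mS^{-1}\mS\preceq\sum_i\gamma_i\vu_i\vu_i^T,
\qquad
\tilde\mS\preceq\sum_i\frac{\lambda_i^2}{\gamma_i}\vu_i\vu_i^T.
\end{equation}

Let $(a_j,\boldsymbol y_j)$ and $(\tilde a_k,\tilde{\boldsymbol y}_k)$ be the eigenvalues and orthonormal eigenvectors of $\mS$ and $\tilde\mS$. Draw a pair $(j,k)$ with probability $a_j^p(\boldsymbol y_j^T\tilde{\boldsymbol y}_k)^2/\tr\mS^p$, and put $R=\tilde a_k/a_j$. Then $\E R^t=\tr(\mS^{p-t}\tilde\mS^t)/\tr\mS^p$ for all real $t$, so $(\E R^p)^{1/p}=\Phi_p(\vga)/\Phi_p(\vl)$. Taking the trace of \eqref{eq:matrix} against $\mS^{p-1}$ gives
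\[
\E R^{-1}\le\sum_i\gamma_i\rho_i,
\qquad
\E R\le\sum_i\frac{\lambda_i^2}{\gamma_i}\rho_i.
\]
The power mean inequality $(\E R^{-1})^{-1}\le(\E R^p)^{1/p}$ proves the analogue of \eqref{eq:lower} for every $p>0$. For $p\le1$, the inequality $(\E R^p)^{1/p}\le\E R$ proves the other bound.

For $p>1$ we use the Lieb--Thirring inequality (see \cite{Ara}): if $\mD,\mP$ are positive semidefinite and $p\ge1$, then $\tr\{(\mD^{1/2}\mP\mD^{1/2})^p\}\le\tr(\mD^p\mP^p)$. It is needed only for the case $p>1$ of Theorem~\ref{thm:phip}(ii). Let $\mU$ have columns $\sqrt{\lambda_i}\,\vu_i$, so that $\mU\mU^T=\mS$, and let $\mD$ be diagonal with entries $\lambda_i/\gamma_i$. By \eqref{eq:matrix}, $\tilde\mS\preceq\mU\mD\mU^T$. Therefore
\begin{align*}
\tr\tilde\mS^p\le\tr\{(\mU\mD\mU^T)^p\}
&=\tr\{(\mD^{1/2}\mU^T\mU\mD^{1/2})^p\}\le\tr\{\mD^p(\mU^T\mU)^p\}\\
&=\tr(\mD^p\mU^T\mS^{p-1}\mU)
=(\tr\mS^p)\sum_i\lambda_i\rho_i(\lambda_i/\gamma_i)^p.\qedhere
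\end{align*}
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:phip}}
\begin{proof}
(i) Mix $\xi$ with the one-point design at $\vx$, giving the latter weight $\alpha$. At $\alpha=0$ the derivative of $\mS$ is $\mS-\vu(\vx)\vu(\vx)^T$, so that of $\Phi_p$ is $\Phi_p(\xi)\{1-\rho(\vx,\xi)\}$. Optimality on $\cX^r$ therefore gives $\rho(\cdot,\xi^r)\le1$ on $\cX^r$. This and \eqref{eq:cert}, which holds for $\Phi_p$ by Lemma~\ref{lem:phip}, are all that the proof of Theorem~\ref{thm:main} uses.

(ii) Here $0\le1-s\delta<1$, so Lemma~\ref{lem:phip} and Jensen's inequality give
\[
\frac{\Phi_p(\vl^{k+1})}{\Phi_p(\vl^k)}
\le Z_k\Big[\sum_i\lambda_i^k(\rho_i^k)^{1-s\delta}\Big]^{1/s}\le Z_k\le1,
\]
which takes the place of \eqref{eq:descent}. Since $\mK$ is invertible, every $\rho_i$ is positive and $\mI(\vl)^{-1}$ is bounded on each sublevel set of $\Phi_p$. The proof of Proposition~\ref{pro:weights} after \eqref{eq:descent}, and the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}, now apply with $\Phi_p$ in place of $\EI$.
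\end{proof}

\end{document}
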